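\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}

\title{Few-Step Distillation Can Destroy Training-Free Inpainting:\\
An Exponential Black-Box Separation between Teacher and Student}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training-free inpainting samples $p(\x\mid\y)$ using the score of a joint diffusion model. Such methods have been reported to work worse after the model is distilled. We prove that, in the worst case, no black-box algorithm can repair this. For an absolute constant $c_0>0$ and arbitrarily large $d$, we construct Gaussian mixtures on $\R^d$, with half of the coordinates missing, that have two properties. (1) With any score of small $L^2$ error, the plain Replace method inpaints accurately in $O(d)$ calls. (2) For every schedule of at most $d^{c_0}$ noise levels, every algorithm making at most $2^{d^{c_0}}$ calls to a distilled student fails on some mixture and some almost perfect student. This student samples within $2^{-d^{c_0}}$ in total variation, and it reproduces the exact probability-flow ODE with root-mean-square backward error $2^{-d^{c_0}}$ on its training inputs. The failure is almost total in total variation and of order one per pixel in Wasserstein distance. It also occurs for a deterministic student with exponentially small regression loss against a teacher whose error is uniformly exponentially small. Conversely, for bounded priors, an accurate student that also learns short jumps retains the score.
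\end{abstract}

\section{Introduction}

A pretrained diffusion model is used in two ways. Its probability-flow ODE generates samples \cite{sde}. Its score also serves as a prior for tasks on which it was never trained. The basic such task is inpainting, where the Replace method \cite{ncsn,sde}, RePaint \cite{repaint} and LanPaint \cite{lanpaint} combine the joint score with noisy copies of the known pixels.

Distillation speeds up the first use. A student network learns to jump along the ODE between a few noise levels \cite{progressive,consistency}. Its effect on the second use is less clear. Zheng, Lan and Wang \cite{lanpaint} report that LanPaint performs worse on distilled models. They attribute this to the loss of the score interpretation, and ask for distillation methods that keep it. Their observation leaves open whether the student needs a different sampler or has lost something that no sampler can recover:
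\begin{center}
\emph{If a teacher can sample $p(\x\mid\y)$, can an almost perfect few-step student do so too?}
\end{center}

There are reasons to expect a positive answer. The ODE map determines the distribution, and hence the score. It is a diffeomorphism with a Lipschitz inverse, so searching for the noise that produces a given image looks well posed. Each jump also integrates the score over all the levels that it skips.

We show that the answer is negative in the black-box model. On one family of priors, Replace succeeds with every $L^2$-accurate teacher (Theorem~\ref{thm:teacher}). On the same family, every algorithm needs more than $2^{d^{c_0}}$ calls to some student of exponentially small backward error (Theorem~\ref{thm:student}). This holds for every choice of up to $d^{c_0}$ noise levels. It follows that the score cannot be extracted from such students in general (Corollary~\ref{cor:score}). Theorem~\ref{thm:det} gives a version for the usual regression loss, and Proposition~\ref{prop:short} shows that some restriction on the schedule is necessary.

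The construction has two components. (1) The known pixels carry an \emph{address}, which the diffusion resolves in many narrow stages. Together the stages amplify perturbations so strongly that no address can be selected from a higher noise level. (2) The missing pixels carry a \emph{payload}, whose law depends secretly on the address. It is resolved just after the address, and it cannot be guessed at a lower noise level. A teacher can be queried between these two events. A student that jumps over both cannot.

\section{Related Works}

\subsection{Guarantees and Hardness for Training-Free Conditional Sampling}
Gupta et al.\ \cite{gupta} show, under a cryptographic assumption, that inpainting from an accurate score can be intractable. Positive results are known for log-concave priors \cite{xgp} and for weaker notions of accuracy \cite{parulekar}. Aghapour, Bayraktar and Cohen \cite{abc} bound the error of projection methods by a conditional mutual information, and Theorem~\ref{thm:teacher} is in that spirit. All these works assume access to the score. Our priors are easy in that model.

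\subsection{Distilled Models and Other Generators}
Consistency models come with a heuristic zero-shot inpainting procedure \cite{consistency}, and InverFill \cite{inverfill} trains an additional inversion network for few-step inpainting. Consistency trajectory models recover the score from infinitesimal jumps \cite{ctm}. Proposition~\ref{prop:short} quantifies that observation. Conditioning a general normalizing flow is hard \cite{whang}, but there the map may be chosen freely. Here the data distribution fixes the map up to an exponentially small error. We know of no earlier lower bound for conditional sampling under this constraint.

\subsection{Query Lower Bounds and ODE Instability}
The closest technique is that of Xun and Price \cite{xunprice}; see also \cite{settling}. They use random codebooks whose scores are informative only in a narrow window of noise levels, and oracles that reveal nothing at unlikely inputs. We borrow both ideas. In their setting, missing the window prevents unconditional sampling. A student passes through every window and samples correctly, so we need a different obstacle. We obtain it by stacking codes as in superposition coding \cite{cover}.

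Instability of the ODE has been studied for images in low-density regions of the model \cite{instability}, and through Gr\"onwall bounds for distillation \cite{gao}. Our lower bound needs an anti-concentration estimate at typical noise (Lemma~\ref{lem:spread}), which we prove from scratch.

\section{Background}

\subsection{Diffusion Models and the Probability-Flow ODE}
Throughout, each $\zeta$ is a fresh standard Gaussian vector and $\gamma$ is its law. Let $X\sim\mu$ with $|X|\le\sqrt d$. The data distribution $p$ is the law of $X+\zeta/10$. For a \emph{level} $r\in[0,10]$, let $\mu_r$ be the law of $u=rX+\zeta$. Level $0$ is pure noise, and $u/10\sim p$ at level $10$. We call $t=r^{-2}$ the \emph{noise variance} of the level.

The denoiser is $m(u,r)=\E[X\mid rX+\zeta=u]$, and the score is $\nabla\log\mu_r(u)=r\,m(u,r)-u$. The probability-flow ODE is
\begin{equation}\label{eq:ode}
\frac{du}{dr}=m(u,r).
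\end{equation}
Its flow $\Phi_{r\to r'}$ carries $\mu_r$ to $\mu_{r'}$. The variance-preserving, variance-exploding and rectified-flow ODEs are rescalings of (\ref{eq:ode}), as reviewed in \cite{lanpaint}. So is the heat-flow transport of Kim and Milman \cite{kimmilman}. Since $\nabla m=r\,\Cov(X\mid u)$,
\begin{equation}\label{eq:mono}
0\preceq\nabla m\preceq 10d\,I .
\end{equation}
In particular, $\Phi_{r'\to r}$ is $1$-Lipschitz for $r\le r'$.

\subsection{Teachers and Students}
An \emph{$\eps$-accurate teacher} is a possibly randomized map $\hat m$ with $\E_{u\sim\mu_r}|\hat m(u,r)-m(u,r)|^2\le\eps^2$ at every level $r$. A \emph{student} with a finite schedule $\mathcal R\subset[0,10]$ is a collection of possibly randomized maps $\hat\Phi_{r\to r'}$, one for each pair $r<r'$ in $\mathcal R$. The schedule $\{0,10\}$ describes a one-step generator.

\begin{definition}
A student is \emph{$\eps$-faithful} if, for all $r<r'$ in $\mathcal R$ and $u\sim\mu_r$,
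\begin{align}
\E\bigl|\Phi_{r'\to r}(\hat\Phi_{r\to r'}(u))-u\bigr|^2&\le\eps^2,\tag{F1}\\
\TV\bigl(\mathrm{Law}(\hat\Phi_{r\to r'}(u)),\,\mu_{r'}\bigr)&\le\eps.\tag{F2}
\end{align}
\end{definition}
Condition (F1) bounds the backward error: the student returns the exact ODE solution for a slightly perturbed input. Without it, one could trivially obstruct inpainting by shuffling the noise space. For both teacher and student, accuracy is required only on the training distribution.

\subsection{Inpainting as Partial Conditional Sampling}
Split a sample from $p$ as $(\x,\y)$. An algorithm receives $\y$ and calls the teacher or the student at arbitrary, adaptively chosen inputs. It may be randomized and use unlimited computation. We write $\hat p(\cdot\mid\y)$ for the law of its output.

\paragraph{The Replace Method}
We use the following $T$-step discretization. Put $h=100/T$ and $\theta_1=\sqrt h\,\zeta$. For $k=1,\dots,T-1$, with $r=\sqrt{kh}$, set
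\begin{equation}\label{eq:replace}
u=\Bigl(\theta_k/r,\ \ r\y+\sqrt{1-r^2/100}\;\zeta\Bigr),\qquad
\theta_{k+1}=\theta_k+h\,\hat m_{\x}(u,r)+\sqrt h\,\zeta .
\end{equation}
The output is $\theta_T/100$. Thus the missing pixels follow the reverse SDE, while the known pixels are overwritten by a noisy copy of $\y$.

\section{Methodology}

Let $c_0=1/1400$ and $\eps_d=2^{-d^{c_0}}$. Theorems~\ref{thm:teacher}, \ref{thm:student} and \ref{thm:det} and Corollary~\ref{cor:score} hold for $d=2L^{687}$, where $L$ is any sufficiently large even integer. We have not optimized the exponents.

\subsection{Addresses and Payloads}
Appendix~\ref{app:construction} defines a family $\mathcal M_d$ of finitely supported priors in the ball of radius $\sqrt d$, with $\dim\x=\dim\y=d/2$. Each prior is a product of $L$ \emph{cells}, and each cell has its own window of noise variances inside $[4,8]$. Within a cell,
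\begin{equation}\label{eq:cell}
X_{\y}=\sum_{j=1}^L\kappa_jO_j\ba_j,\qquad X_{\x}=Q_{\ba}\bb .
\end{equation}
The address $\ba=(\ba_1,\dots,\ba_L)$ and the payload $\bb$ are random words from fixed codes. The scales $\kappa_j$ and the orthogonal matrices $O_j$ are also fixed. Members of $\mathcal M_d$ differ only in their \emph{tables} $(Q_{\ba})_{\ba}$ of orthogonal matrices.

Above its window, a cell looks Gaussian. As the noise decreases through the window, $\ba_1,\dots,\ba_L$ become decodable in turn. Only then does the payload stop looking Gaussian.

\subsection{Inpainting with the Teacher}
At each level, either the noisy known pixels determine the address, or the address does not yet affect the payload's denoiser. The joint denoiser therefore nearly equals the conditional one.

\begin{theorem}[The Teacher Inpaints]\label{thm:teacher}
For every $\mu\in\mathcal M_d$ and every $\eps$-accurate teacher, the $T$-step Replace method satisfies
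\[
\E_{\y}\TV\bigl(\hat p(\cdot\mid\y),p(\cdot\mid\y)\bigr)\le5\sqrt{d/T}+5\eps+\eps_d .
\]
(Proof in Appendix~\ref{app:teacher})
\end{theorem}

\subsection{Inpainting with the Student}

\begin{theorem}[Exponential Lower Bound]\label{thm:student}
Fix a schedule with at most $d^{c_0}$ levels and an algorithm that makes at most $2^{d^{c_0}}$ student calls. Both may depend on $\mathcal M_d$. There are $\mu\in\mathcal M_d$ and an $\eps_d$-faithful student for $\mu$ such that
\begin{equation}\label{eq:fail}
\E_{\y}\TV\bigl(\hat p(\cdot\mid\y),p(\cdot\mid\y)\bigr)\ge1-\eps_d,\qquad
\E_{\y}W_1\bigl(\hat p(\cdot\mid\y),p(\cdot\mid\y)\bigr)\ge\tfrac12\sqrt d .
\end{equation}
(Proof in Appendix~\ref{app:student})
\end{theorem}

For comparison, a true completion $\x$ has norm about $0.71\sqrt d$.

Most windows contain no level of the schedule. In such a cell, the algorithm can decode the address from $\y$, but it must still learn about $Q_{\ba}$. A call from below the window helps only if it already contains a valid payload. A call from above helps only if the jump lands on the right address.

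The main work is to rule out the second option. Each stage of the address consists of many independent blocks. Gaussian isoperimetry forces some blocks to lie near a decision boundary, where the flow expands strongly (Lemma~\ref{lem:tail}). The next matrix $O_j$ spreads the amplified perturbation over all blocks, and the process repeats. After $L$ stages, a perturbation of size $2^{-L}$ per coordinate has made every address exponentially unlikely (Lemma~\ref{lem:spread}).

\begin{corollary}[Loss of the Score]\label{cor:score}
Fix a schedule with at most $d^{c_0}$ levels. No procedure using at most $2^{d^{c_0}}/(400d)$ student calls per evaluation turns every $\eps_d$-faithful student for every $\mu\in\mathcal M_d$ into a $\frac1{20}$-accurate teacher.
\end{corollary}
Indeed, Theorem~\ref{thm:teacher} with $T=400d$ would then give error at most $\frac12+\eps_d$, contradicting (\ref{eq:fail}).

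\subsection{Deterministic Students and the Regression Loss}
In practice, a student is fitted by regression to the ODE of an imperfect teacher. The lower bound persists when the teacher's error and the regression loss are both exponentially small.

\begin{theorem}[Small Regression Loss Does Not Suffice]\label{thm:det}
In the setting of Theorem~\ref{thm:student}, there are $\mu\in\mathcal M_d$, a deterministic student and a smooth teacher $\hat m$ such that (\ref{eq:fail}) holds and:
\begin{enumerate}
\item the student satisfies (F1), and (F2) with $W_1$ in place of $\TV$, for $\eps=\eps_d$;
\item $\sup_{u,r}|\hat m(u,r)-m(u,r)|\le\eps_d$;
\item for consecutive levels $r<r'$ of the schedule, the exact flow $\Phi^{\hat m}$ of $du/dr=\hat m(u,r)$ satisfies
\[
\E_{u\sim\mu_r}\bigl|\hat\Phi_{r\to r'}(u)-\Phi^{\hat m}_{r\to r'}(u)\bigr|^2\le\eps_d^2 .
\]
\end{enumerate}
(Proof in Appendix~\ref{app:det})
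\end{theorem}

\subsection{Short Jumps Preserve the Score}

\begin{proposition}\label{prop:short}
Let $\mu$ be any prior in the ball of radius $\sqrt d$. Suppose the schedule of an $\eps$-faithful student contains $r$ and $r+h$, where $0<h\le1/(10d)$. Then $(\hat\Phi_{r\to r+h}(u)-u)/h$ estimates $m(u,r)$ with $L^2(\mu_r)$ error at most $16d^{3/2}h+3\eps/h$. (Proof in Appendix~\ref{app:det})
\end{proposition}
Take $h=d^{-2}$ at each level used by Replace. This gives a schedule of $O(d)$ levels with which every $\eps_d$-faithful student inpaints $\mathcal M_d$ to any fixed accuracy. For this family, the number of levels needed thus lies between $d^{c_0}$ and $O(d)$.

\section*{Limitation and Future Work}
The lower bounds are worst-case statements about black-box access. The priors have exponentially many components, and the students are constructed for the proof. We do not claim that this mechanism causes the degradation observed in \cite{lanpaint}.

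The proof uses two imperfections of the student, both exponentially small. It perturbs its input, and it may fail on unlikely inputs. We prove no lower bound for students with small forward error against the \emph{true} ODE, and Theorem~\ref{thm:det} gives no bound on the derivatives of its teacher. We also do not cover guidance distillation, or consistency models that accept a continuum of input levels. Whether the latter always retain the score is a natural next question.

\appendix

\section{Comparing Two Flows}

\paragraph{Conventions}
Let $L$ be a large even integer, and put
\[
n=L^{14},\qquad N=n^{48},\qquad D=nN,\qquad d=2LD .
\]
Then $d^{c_0}\le\sqrt L$. The letters $c,C$ denote positive absolute constants. A quantity is \emph{negligible} if it is at most $Ce^{-cL^2}$, uniformly in the levels, cells and tables involved.

For laws, $\simeq$ means that the total variation distance is negligible. For random vectors, $U\approx V$ means that $\PP(|U-V|>\delta)\le\delta$ for a negligible $\delta$. Both relations survive polynomially many uses of the triangle inequality. A relation $\approx$ also survives replacing the law of its input by a $\simeq$ law.

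A discrete label is \emph{decodable at level $r$} if it can be recovered from $rX+\zeta$ with negligible error probability. It is then decodable at every larger $r$, since noise can be added.

A prior is \emph{tame} if it is the law of $X+\Gamma\zeta$, where $|X|\le\sqrt d$, $\Gamma$ is diagonal with entries in $[0,1]$, and the dimension is at most $d$. Its denoiser satisfies $\nabla m\succeq0$. Its denoiser and score are at most $C(\sqrt d+|u|)$ in norm. Superscripts indicate the prior.

\begin{lemma}\label{lem:compare}
Let $0\le r^-\le r^+\le10$.
\begin{enumerate}
\item[(a)] Let $\mu,\nu$ be tame, with $\mu_{r^+}\simeq\nu_{r^+}$. Then $r\|m^\mu-m^\nu\|_{L^2(\mu_r)}$ is negligible for $r\le r^+$. Moreover, $\Phi^\mu_{r^+\to r^-}(u)\approx\Phi^\nu_{r^+\to r^-}(u)$ for $u\sim\mu_{r^+}$.
\item[(b)] Let $X\sim\mu$ with $|X|\le\sqrt d$. Let $\ba$ be a label decodable at level $r^-$, and let $\mu|\ba$ be the conditional prior. Then $\E|m^\mu-m^{\mu|\ba}|^2$, evaluated at $(rX+\zeta,r)$, is negligible for $r\ge r^-$. Moreover, $\Phi^\mu_{r^+\to r^-}(u)\approx\Phi^{\mu|\ba}_{r^+\to r^-}(u)$ for $u=r^+X+\zeta$.
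\end{enumerate}
\end{lemma}

\begin{proof}
Run both flows from the same point toward smaller $r$. Since $m^\nu$ is monotone, their distance grows at rate at most $|m^\mu-m^\nu|$, evaluated on the $\mu$-trajectory. Hence
\begin{equation}\label{eq:drift}
\E_{u\sim\mu_{r^+}}\bigl|\Phi^\mu_{r^+\to r^-}(u)-\Phi^\nu_{r^+\to r^-}(u)\bigr|\le\int_{r^-}^{r^+}\E_{\mu_r}|m^\mu-m^\nu|\,dr .
\end{equation}

(a) Let $r\le r^+$ and $f=\mu_r-\nu_r$. By data processing, $\|f\|_1$ is negligible. Both densities are convolutions with $\gamma$, so $\|\partial_i^2f\|_1\le C$. Taylor's formula gives $\|\partial_if\|_1\le2\|f\|_1/\eta+C\eta$ for every $\eta>0$. Thus $\|\nabla f\|_1$ is negligible. Now
\[
r\,\E_{\mu_r}|m^\mu-m^\nu|=\int|\nabla f-f\,\nabla\log\nu_r|\le\|\nabla f\|_1+\int|f|\,|\nabla\log\nu_r| ,
\]
and the last term is negligible by Cauchy--Schwarz. The $L^2$ bound follows from $\E|V|^2\le(\E|V|\,\E|V|^3)^{1/2}$. The integrand in (\ref{eq:drift}) is therefore at most $\min(C\sqrt d,\delta/r)$ with $\delta$ negligible, and its integral is negligible.

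(b) We have $m^\mu(u,r)=\E[m^{\mu|\ba'}(u,r)\mid u]$, where $\ba'$ is an independent draw from the posterior of the label. Also, $\PP(\ba'\ne\ba)$ is at most twice the decoding error. All the denoisers are bounded by $\sqrt d$, which gives the first claim. For the second, apply (\ref{eq:drift}) to the pair $(\mu|\ba,\mu)$ and average over $\ba$.
\end{proof}

\section{Construction of the Priors}\label{app:construction}

A \emph{code} is a finite list of words, equipped with the uniform law. Decoding means recovering the index in the list.

\begin{lemma}\label{lem:code}
Let $k\ge L^{14}$, $0<P\le1$ and $1\le t^-<t^+\le9$, with $P(t^+-t^-)\ge L^{-6}$. There is a code in $\R^k$ with an even number $M\le(1+P/t^-)^{k/2}$ of words such that, for a uniform word $w$:
\begin{enumerate}
\item $\bigl||w|^2/(Pk)-1\bigr|\le L^{-3}$ always;
\item $w$ can be decoded from $w+\sqrt{t^-}\zeta$ with negligible error;
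\item $\mathrm{Law}(w+\sqrt{t^+}\zeta)\simeq\N(0,(P+t^+)I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $I^\pm=\frac12\log(1+P/t^\pm)$ and $\Delta=I^--I^+$, so that $cL^{-6}\le\Delta\le1$. Take $M$ even with $\log M=k(I^++\Delta/2)+O(1)$, and draw the words independently from $\N(0,PI)$.

Let $\imath^\pm$ be the information density between $w\sim\N(0,PI)$ and $w+\sqrt{t^\pm}\zeta$. It equals $kI^\pm$ plus half the difference of two $\chi^2_k$ variables. It therefore lies within $k\Delta/4$ of $kI^\pm$, except with probability $Ce^{-ck\Delta^2}$, which is negligible.

We use two standard bounds, valid for every threshold $\vartheta$. The expected decoding error is at most $\PP(\imath^-\le\vartheta)+Me^{-\vartheta}$ \cite{shannon}. The expected total variation distance in item 3 is at most $\PP(\imath^+>\vartheta)+\frac12\sqrt{e^\vartheta/M}$, by soft covering \cite{cuff}. They are negligible for $\vartheta=k(I^--\Delta/4)$ and $\vartheta=k(I^++\Delta/4)$, respectively.

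The expected fraction of words violating item 1 is negligible too. Fix a code for which all three quantities are negligible, and rescale the violating words to norm $\sqrt{Pk}$.
\end{proof}

There is one cell for each $\omega\in\{4,4+4/L,\dots,8-4/L\}$. Its \emph{window} is the interval $(\omega,\omega+4/L)$ of noise variances. It has $D$ known and $D$ missing coordinates, distributed as in (\ref{eq:cell}). The cells are independent, so the flow acts on them separately. We now describe one cell.

\paragraph{Address}
From now on $P=L^{-3}$. Let $\lambda$ be the code of Lemma~\ref{lem:code} with length $n$, power $P$ and $(t^-,t^+)=(1,1+P)$. Let $\ba_1,\dots,\ba_L\in\R^D$ be independent, with law $\lambda^{\otimes N}$. Define
\[
t_L=\kappa_L^2=\omega+3/L,\qquad t_{j-1}=t_j+P\kappa_j^2,\qquad\kappa_{j-1}^2=(1+2P)\kappa_j^2 ,
\]
and put $r_j=t_j^{-1/2}$ and $v_j=\kappa_j^2-t_j$. Then $\kappa_j\le3$, $0\le v_j\le1$ and $t_0\le\omega+4/L$.

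Let $S_j=\sum_{i\le j}\kappa_iO_i\ba_i$, so that $X_{\y}=S_L$ and $|S_L|\le3L\sqrt{2PD}\le\sqrt D/2$. The orthogonal matrices $O_i$ will be fixed in Lemma~\ref{lem:spread}.

\begin{lemma}\label{lem:address}
Let $0\le j\le L$. Given $\ba_{\le j}$, the law of $S_L+\sqrt{t_j}\zeta$ is $\simeq\N(S_j,\kappa_j^2I)$. Moreover, $\ba_{\le j}$ is decodable at level $r_j$ from the known coordinates.
\end{lemma}

\begin{proof}
The first claim is exact for $j=L$. Suppose it holds for $j$, and add noise of variance $P\kappa_j^2$. Given $\ba_{<j}$, the result is close in law to $S_{j-1}+\kappa_jO_j(\ba_j+\sqrt{1+P}\zeta)$. By Lemma~\ref{lem:code}, this is close to $\N(S_{j-1},\kappa_{j-1}^2I)$. In total we add at most $LN$ negligible errors.

By the first claim, $\kappa_j^{-1}O_j^\top(S_L+\sqrt{t_j}\zeta-S_{j-1})$ is close in law to $\ba_j+\zeta$, given $\ba_{\le j}$. So once $\ba_{<j}$ is known, $\ba_j$ can be decoded block by block. A union bound finishes the proof.
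\end{proof}

\paragraph{Payload}
Independently, let $\bb$ be a uniform word from the code of Lemma~\ref{lem:code} with length $D$, power $1$ and $(t^-,t^+)=(\omega+2/L,\,t_L)$. Then, for every address,
\begin{equation}\label{eq:payload}
\mathrm{Law}(Q_{\ba}\bb+\sqrt{t_L}\zeta\mid\ba)\simeq\N(0,(1+t_L)I).
\end{equation}
The family $\mathcal M_d$ consists of all choices of the tables in all cells. Each cell has squared norm at most $2D$, so $|X|\le\sqrt d$.

Let $\vartheta=(1+\omega+1/L)^{-1/2}$, and define the cone
\[
\mathcal G=\{v\in\R^D:\ \langle v,w\rangle>\vartheta|v||w|\text{ for some payload word }w\}.
\]

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(a)] For $t\le\omega$, the probability that $\bb+\sqrt t\zeta\notin\mathcal G$ is negligible.
\item[(b)] For fixed $v$ and Haar-distributed $Q$, the probability that $v\in Q\mathcal G$ is negligible.
\item[(c)] If $v\notin\mathcal G$, then $|v-w|^2\ge\frac45(1-L^{-3})D$ for every payload word $w$.
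\end{enumerate}
\end{lemma}

\begin{proof}
(a) Outside a negligible event, the cosine between $\bb+\sqrt t\zeta$ and $\bb$ is $(1+t)^{-1/2}+O(L^{-3})$, which exceeds $\vartheta$.

(b) A spherical cap with cosine $\vartheta$ has normalized measure at most $(1-\vartheta^2)^{(D-1)/2}$. A union bound gives
\[
\Bigl(1+\frac1{\omega+2/L}\Bigr)^{D/2}\Bigl(1+\frac1{\omega+1/L}\Bigr)^{-(D-1)/2}\le Ce^{-cD/L}.
\]

(c) We have $|v-w|^2\ge|v|^2-2\vartheta|v||w|+|w|^2\ge(1-\vartheta^2)|w|^2$, and $\vartheta^2\le\frac15$.
\end{proof}

\section{Expansion in One Block}

Let $F=\Phi^\lambda_{0\to1}$, $g=F^{-1}$ and $J=(\nabla g)^{-1}$. Thus $F$ carries $\gamma$ to $\lambda_1=\lambda*\gamma$, and $\nabla F=J\circ F$. All words of $\lambda$ have norm at most $\sqrt n$.

\begin{lemma}\label{lem:holo}
For $\rho=cn^{-3/2}$, the maps $g$ and $J$ extend holomorphically to $\{|\mathrm{Im}\,v|<\rho\}$. There $\|\nabla g\|\le2$ and $\|J\|\le e^{Cn}$. In particular, $\|\nabla^2g\|\le Cn^{3/2}$ on $\R^n$.
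\end{lemma}

\begin{proof}
We have
\[
m^\lambda(u,r)=\frac{\E[w\,e^{r\langle u,w\rangle-r^2|w|^2/2}]}{\E[e^{r\langle u,w\rangle-r^2|w|^2/2}]},\qquad w\sim\lambda .
\]
For $r\le1$ and $|\mathrm{Im}\,u|\le n^{-1/2}$, every exponential has argument in $[-1,1]$. So $m^\lambda$ is holomorphic there and bounded by $2\sqrt n$. On the tube of half that width, Cauchy's estimates give $\|\nabla m^\lambda\|\le Cn$ and $\|\nabla^2m^\lambda\|\le Cn^{3/2}$.

Solve (\ref{eq:ode}) from $r=1$ down to $r=0$, and write $u=u_1+iu_2$. We have $\nabla m^\lambda(u_1)\succeq0$ and
\[
|\mathrm{Im}\,m^\lambda(u)-\nabla m^\lambda(u_1)u_2|\le Cn^{3/2}|u_2|^2 .
\]
Hence $|u_2|$ grows at rate at most $Cn^{3/2}|u_2|^2$. If it starts below $\rho$ and $c$ is small, it stays below $2\rho$. Along such a trajectory, the Hermitian part of $\nabla m^\lambda$ is at least $-Cn^{3/2}\rho\ge-\log2$. The variational equation then gives $\|\nabla g\|\le2$ and $\|J\|\le e^{Cn}$. The last claim is another Cauchy estimate.
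\end{proof}

Give half of the words of $\lambda$ the sign $+1$ and the others the sign $-1$. Let $\phi(v)$ be the posterior mean of the sign given $w+\zeta=v$. Then $\E_{\lambda_1}\phi=0$. By decodability, $\E_{\lambda_1}(1-\phi^2)$ is negligible. Since $\nabla\phi$ is the posterior covariance of the sign and the word, $|\nabla\phi|\le\sqrt n\,(1-\phi^2)$.

\begin{lemma}\label{lem:tail}
$\gamma\{\|\nabla F\|\ge n^{10}\}\ge n^{-17}$.
\end{lemma}

\begin{proof}
Let $f=\sum_{i,j}J_{ij}^2$, $H=n^{21/2}$ and $q=\lambda_1\{f\ge H^2\}$. It suffices to prove that $q\ge n^{-17}$. Choose a smooth nonincreasing function $\chi$ that equals $1$ below $8H^2$ and $0$ above $16H^2$, with $|\chi'|,|\chi''|\le1$.

\emph{Step 1: the cutoff has a small gradient.}
Cut every line parallel to the $i$-th axis into segments $I$ of length $\rho/2$. By Lemma~\ref{lem:holo}, $f$ is holomorphic and bounded by $e^{Cn}$ on the disc of radius $\rho$ about the midpoint of $I$. So its Taylor polynomial $\tilde f$ of a suitable degree $k\le Cn$ satisfies, on $I$,
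\[
|f-\tilde f|\le1,\qquad|(\chi\circ f)'-(\chi\circ\tilde f)'|\le1 .
\]
The function $\chi\circ\tilde f$ has at most $k$ monotone pieces. Hence $\int_I|\partial_i(\chi\circ f)|\le k+1$.

This integral vanishes unless $\max_If\ge8H^2$. In that case, the Markov brothers' inequality $\max_I|\tilde f'|\le2k^2\max_I|\tilde f|/|I|$ shows that $\tilde f\ge\frac12\max_I\tilde f$ on a subinterval of length $|I|/(4k^2)$. On that subinterval $f\ge H^2$. In either case,
\[
\int_I|\partial_i(\chi\circ f)|\le Cn^{9/2}\int_I\mathbf 1\{f\ge H^2\}.
\]
We have $|\partial_i\log\lambda_1(v)|\le|v_i|+\sqrt n$. So the density $\lambda_1$ varies by at most a factor of $2$ on any segment that meets $\{|v_i|\le n\}$. The other segments contribute at most $e^{Cn}\lambda_1\{|v_i|>n\}\le e^{Cn-cn^2}$. Summing over segments, lines and $i$ gives
\[
\E_{\lambda_1}|\nabla(\chi\circ f)|\le n^6q+\text{negligible}.
\]

\emph{Step 2: isoperimetry.}
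Let $\psi=(\phi\cdot(\chi\circ f))\circ F$. Then $|\E_\gamma\psi|\le q$ and $\E_\gamma|\psi|\ge1-q-\text{negligible}$. We use the Gaussian $L^1$ Poincar\'e inequality $\E|\psi-\E\psi|\le\sqrt{\pi/2}\,\E|\nabla\psi|$ \cite{pisier}. On the support of $\chi\circ f$ we have $\|J\|\le4H$. Therefore
\[
1-2q\le6Hn^6q+\text{negligible},
\]
and $q\ge1/(10Hn^6)\ge n^{-17}$.
\end{proof}

Put $\beta_*=n^{-22}$.

\begin{lemma}\label{lem:block}
Let $0<\beta\le\beta_*$. Let $w=s_0\zeta_1$ and $w'=s_1\zeta_1+s_2\zeta_2$ in $\R^n$. Assume that $s_2\ge\beta$, and that $s_0$ and $(s_1^2+s_2^2)^{1/2}$ are within $n^{-23}$ of $1$.
\begin{enumerate}
\item[(a)] With probability at least $n^{-17}/8$, we have $|F(w)-F(w')|\ge n^{10}\beta/2$.
\item[(b)] Draw two words independently from the posteriors of $\lambda$ at $F(w)$ and at $F(w')$. If $\beta=\beta_*$, they differ with probability at least $\beta_*^2/5$.
\end{enumerate}
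\end{lemma}

\begin{proof}
By Pinsker's inequality, the laws of $w$ and $w'$ are within $Cn^{-45/2}$ of $\gamma$ in total variation.

(a) By Lemma~\ref{lem:tail}, with probability at least $n^{-17}/2$ there is a unit vector $e=e(w)$ with $|e^\top\nabla g(F(w))|\le n^{-10}$. Given $w$, the variable $\langle e,w'-w\rangle$ is Gaussian with standard deviation $s_2$. Its modulus is at least $\beta$ with probability at least $1/4$. On this event, with $\Delta=|F(w')-F(w)|$, Taylor's formula for $g$ gives
\[
\beta\le n^{-10}\Delta+Cn^{3/2}\Delta^2 .
\]
Since $\beta\le n^{-22}$, this forces $\Delta\ge n^{10}\beta/2$.

(b) The signs of the two words differ with probability $\frac12(1-\E[\phi(F(w))\phi(F(w'))])$. Both factors are bounded by $1$ and have means $O(n^{-45/2})$. By the Hermite expansion, their covariance is at most $|s_1|/(s_1^2+s_2^2)^{1/2}\le1-0.49\beta_*^2$. The probability is thus at least $\frac12(0.49\beta_*^2-Cn^{-45})\ge\beta_*^2/5$.
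\end{proof}

\section{The Address Chain}

We describe the flow of the address by a Markov chain. Given $\xi\in\R^D$, put $Z_0=\sqrt{1-4^{-L}}\,\xi+2^{-L}\zeta$. For $j=1,\dots,L$, set
\begin{equation}\label{eq:chain}
V_j=F^{\otimes N}(O_j^\top Z_{j-1}),\qquad
\ba_j\sim\text{posterior of }\lambda^{\otimes N}\text{ at }V_j,\qquad
Z_j=O_j(V_j-\ba_j).
\end{equation}
Here $F^{\otimes N}$ applies $F$ to each of the $N$ blocks, and the posterior is that of level $1$. Suppose $\xi\sim\gamma$. By induction, for any fixed matrices $O_i$, the variables $\ba_1,\dots,\ba_j,Z_j$ are independent, with $\ba_i\sim\lambda^{\otimes N}$ and $Z_j\sim\gamma$.

\subsection{The Chain Follows the Exact Flow}

\begin{lemma}\label{lem:shadow}
Let $\alpha$ be the law of $S_L$, and run the chain from $\xi\sim\gamma$. For every $r\le r_0$,
\[
\Phi^\alpha_{r_L\to r}(r_LS_L+Z_L)\approx\sqrt{1+r^2v_0}\;Z_0 .
\]
\end{lemma}

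\begin{proof}
Put $u_j=r_j(S_j+\kappa_jZ_j)$. For $j\ge1$ this equals $r_j(S_{j-1}+\kappa_jO_jV_j)$. We first show that $\Phi^\alpha_{r_j\to r_{j-1}}(u_j)\approx u_{j-1}$.

Given $\ba_{<j}$, let $\nu$ be the law of $S_{j-1}+\kappa_jO_j\ba_j+\sqrt{v_j}\zeta$. Then $u_j\sim\nu_{r_j}$. By Lemma~\ref{lem:address}, $\nu_{r_j}\simeq(\alpha|\ba_{<j})_{r_j}$, and $\ba_{<j}$ is decodable at level $r_{j-1}$. Parts (b) and (a) of Lemma~\ref{lem:compare} give
\[
\Phi^\alpha_{r_j\to r_{j-1}}(u_j)\approx\Phi^\nu_{r_j\to r_{j-1}}(u_j)=:u' .
\]

In the variables $z=u/r$ and $t=r^{-2}$, the ODE reads $dz/dt=-\frac12\nabla\log(\nu*\N(0,tI))(z)$. This equation commutes with translations, rotations and parabolic scalings. Convolving the prior with $\N(0,v_jI)$ shifts $t$ by $v_j$. Since $t_j+v_j=\kappa_j^2$, we obtain exactly
\[
\Phi^\nu_{r_{j-1}\to0}(u')=\Phi^\nu_{r_j\to0}(u_j)=O_j\,g^{\otimes N}(V_j)=Z_{j-1}.
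\]
By Lemma~\ref{lem:code}, $\nu$ and the prior $\N(S_{j-1},v_{j-1}I)$ have $\simeq$ laws at level $r_{j-1}$. The flow of that Gaussian prior is affine, so Lemma~\ref{lem:compare}(a) gives $Z_{j-1}\approx(u'/r_{j-1}-S_{j-1})/\kappa_{j-1}$. In other words, $u'\approx u_{j-1}$.

Flows toward smaller $r$ are $1$-Lipschitz. The $L$ errors therefore add, and $\Phi^\alpha_{r_L\to r_0}(u_L)\approx u_0=r_0\kappa_0Z_0$. Finally, compare $\alpha$ with $\N(0,v_0I)$ from level $r_0$ to level $r$, using Lemmas~\ref{lem:address} and~\ref{lem:compare}(a).
\end{proof}

\subsection{No Address Is Likely}

Call $\xi$ \emph{good} if the chain started from $\xi$ produces each address with probability at most $e^{-n}$.

\begin{lemma}\label{lem:spread}
There are orthogonal matrices $O_1,\dots,O_L$ such that $\gamma\{\xi\text{ is not good}\}\le e^{-n}$.
\end{lemma}

\begin{proof}
Draw the $O_j$ independently from Haar measure, and draw $\xi\sim\gamma$. Run two copies of the chain that are independent given these variables, and mark the second copy with primes. Let $E_j$ be the event $\ba_{\le j}=\ba'_{\le j}$, and put
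\[
\pi_j(\beta)=\PP\bigl(E_j,\ |Z_j-Z_j'|\le4\beta\sqrt D\bigr).
\]
We claim that, for $0<\beta\le\beta_*$,
\begin{equation}\label{eq:rec}
\pi_j(2\beta)\le\frac6\beta\,\pi_{j-1}(\beta)+e^{-n^2},\qquad
\PP(E_j)\le\frac6{\beta_*}\,\pi_{j-1}(\beta_*)+e^{-n^2}.
\end{equation}
Write $Z=Z_{j-1}$ and $Z'=Z'_{j-1}$. Outside an event of probability $Ce^{-cn^3}$, both $|Z|/\sqrt D$ and $|Z'|/\sqrt D$ are within $n^{-23}$ of $1$. We assume this, and split $E_{j-1}$ into two cases.

\emph{Step 1: nearly parallel pairs.}
Let $\mathcal T\subset E_{j-1}$ be the event that each of $Z,Z'$ lies within $\beta\sqrt D$ of the line spanned by the other. We use a symmetrization argument of the kind in \cite{alon}.

Condition on $\xi$ and the matrices. The labeled points $(\ba_{<j},Z)$ and $(\ba'_{<j},Z')$ are then i.i.d. Define the \emph{local mass} of a labeled point as the probability of the same label together with a position within $4\beta\sqrt D$ of it.

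Fix the first point. The second points allowed by $\mathcal T$ lie in a cylinder of radius $\beta\sqrt D$ and length $4\sqrt D$. Cut it into at most $3/\beta$ pieces of diameter at most $4\beta\sqrt D$. The mass of a piece is at most the local mass of any point in it. So the allowed second points whose local mass does not exceed that of the first have total mass at most $3/\beta$ times the local mass of the first. Since $\mathcal T$ is symmetric, averaging gives $\PP(\mathcal T)\le(6/\beta)\pi_{j-1}(\beta)$.

\emph{Step 2: all other pairs.}
By symmetry, assume that $Z'$ is at distance at least $\beta\sqrt D$ from the line spanned by $Z$. Condition on both chains up to step $j-1$. The matrix $O_j$ is still Haar-distributed. Hence
\[
(O_j^\top Z,\ O_j^\top Z')=(s_0e_1,\ s_1e_1+s_2e_2),
\]
where $s_0,s_1,s_2$ satisfy the assumptions of Lemma~\ref{lem:block}, and $(e_1,e_2)$ is a uniform pair of orthogonal vectors of norm $\sqrt D$.

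The first $D/2$ rows $Y$ of the matrix $(e_1,e_2)$ have density at most $C$ with respect to independent standard Gaussians (cf.\ \cite{del}). To see this, condition a Gaussian $D\times2$ matrix to have Gram matrix $DI_2$. The density ratio is then $\varpi_{D/2}(DI_2-Y^\top Y)/\varpi_D(DI_2)$, where
\[
\varpi_k(A)=\frac{(\det A)^{(k-3)/2}e^{-\mathrm{tr}A/2}}{4\pi(k-2)!}\,\mathbf 1\{A\succ0\}
\]
is the Wishart density. It is largest at $A=(k-3)I_2$. By Stirling's formula, $\max\varpi_{D/2}$ and $\varpi_D(DI_2)$ are both of order $D^{-3/2}$.

At the cost of a factor $C$ in probabilities, we may thus treat the first $N/2$ blocks as independent copies of the pair in Lemma~\ref{lem:block}. By part (a) and Chernoff's bound, at least $Nn^{-17}/32$ blocks expand, except with probability $Ce^{-cn^{31}}$. Then
\[
|V_j-V_j'|^2\ge\frac{Nn^{-17}}{32}\cdot\frac{n^{20}\beta^2}4=\frac{n^2\beta^2D}{128}>(8\beta)^2D .
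\]
On $E_j$ we have $|Z_j-Z_j'|=|V_j-V_j'|$, which proves the first inequality in (\ref{eq:rec}). If $\beta=\beta_*$, part (b) shows that $\ba_j=\ba_j'$ has probability at most $C(1-\beta_*^2/5)^{N/2}\le Ce^{-n^4/10}$. This proves the second.

\emph{Step 3: iteration.}
Start from $\beta=2^{1-L}\beta_*$. Since $Z_0-Z_0'\sim\N(0,2\cdot4^{-L}I)$,
\[
\pi_0(\beta)\le\PP\bigl(|\zeta|\le6\beta_*\sqrt D\bigr)\le e^{-D}.
\]
Apply the first inequality in (\ref{eq:rec}) $L-1$ times, and then the second once. Each factor $6/\beta$ is at most $4^L$. Hence $\PP(E_L)\le(L+1)4^{L^2}e^{-n^2}\le e^{-3n}$.

Fix matrices for which this bound holds. A point $\xi$ that is not good has conditional collision probability at least $e^{-2n}$. Markov's inequality finishes the proof.
\end{proof}

The chain does not depend on $\omega$, so we use these matrices in every cell.

\section{Proof of Theorem~\ref{thm:teacher}}\label{app:teacher}

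Let $B$ be a Brownian motion. Put $\Theta_\tau=\tau X_{\x}+B_\tau$ and $M_\tau=\E[X_{\x}\mid\Theta_\tau,\y]$. Given $\y$, the process $\Theta$ has drift $M_\tau$ in its own filtration, and $\Theta_{100}/100\sim p(\cdot\mid\y)$. Let $\tau=r^2>0$, and build $u$ from $\Theta_\tau$ and $\y$ as in (\ref{eq:replace}). Then $u\sim\mu_r$.

We first compare $M_\tau$ with $m_{\x}(u,r)$ in one cell. Let $\bar m=\E[X_{\x}\mid u_{\x},\ba]$. The vectors $m_{\x}$, $M_\tau$ and $\bar m$ are the conditional expectations of $X_{\x}$ given $u$, $(u,\y)$ and $(u,\y,\ba)$, respectively. Hence $\|M_\tau-m_{\x}\|_2\le\|\bar m-m_{\x}\|_2$.

If $r\ge r_L$, this is negligible by Lemmas~\ref{lem:address} and~\ref{lem:compare}(b). If $r\le r_L$, then $m_{\x}=\E[\bar m\mid u]$ gives
\[
\|\bar m-m_{\x}\|_2\le\Bigl\|\bar m-\frac{r\,u_{\x}}{1+r^2}\Bigr\|_2 .
\]
By (\ref{eq:payload}) and Lemma~\ref{lem:compare}(a), $r$ times the right side is negligible. Summing over cells, for a negligible $\delta$,
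\begin{equation}\label{eq:decouple}
\E|M_\tau-m_{\x}(u,r)|^2\le\min(d,\delta/\tau).
\end{equation}

The rest is the usual Girsanov argument, as in \cite{benton}. Let $\hat m_k$ be the drift of (\ref{eq:replace}) at step $k$, evaluated along $\Theta$, with $\hat m_0=0$. Since $M$ is a bounded martingale,
\[
\E_{\y}\mathrm{KL}\bigl(p(\cdot\mid\y)\,\|\,\hat p(\cdot\mid\y)\bigr)
\le\frac12\sum_{k=0}^{T-1}\int_{kh}^{(k+1)h}\bigl(\E|M_\tau-M_{kh}|^2+\E|M_{kh}-\hat m_k|^2\bigr)d\tau .
\]
The martingale increments and the term $\E|M_0|^2$ together contribute at most $\frac h2\E|X_{\x}|^2\le50d/T$. By (\ref{eq:decouple}) and Minkowski's inequality, the remaining terms contribute at most $50(\eps+\delta')^2$, with $\delta'$ negligible. Pinsker's and Jensen's inequalities give the theorem. \qed

\section{Proof of Theorem~\ref{thm:student}}\label{app:student}

Call a cell \emph{skipped} if no level of the schedule has its noise variance in the cell's window. At least $L-\sqrt L$ cells are skipped.

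\subsection{The Student}
In cells that are not skipped, the student is the exact flow. In a skipped cell, each level of the schedule is either \emph{noisy} ($r^{-2}\ge\omega+4/L$) or \emph{clean} ($r^{-2}\le\omega$). Let
\[
\Lambda_r(\xi_{\x},\xi_{\y})=\bigl(\sqrt{1+r^2}\,\xi_{\x},\ \sqrt{1+r^2v_0}\,\xi_{\y}\bigr),
\]
and let $\Psi^{\ba}$ be the exact flow of the prior $Q_{\ba}\bb$, with $\ba$ fixed. On input $u$, the jump $r\to r'$ acts as follows.
\begin{enumerate}
\item \emph{Noisy to noisy.} Return $\Lambda_{r'}\Lambda_r^{-1}u$.
\item \emph{Noisy to clean.} Let $(\xi_{\x},\xi_{\y})=\Lambda_r^{-1}u$. If $\xi_{\y}$ is not good, return $0$. Otherwise run the chain (\ref{eq:chain}) from $\xi_{\y}$, and return $(\Psi^{\ba}_{0\to r'}(\xi_{\x}),\ r'S_L+Z_L)$.
\item \emph{Clean to clean.} Decode an address $\ba$ from $u_{\y}$. If $u_{\x}\notin Q_{\ba}\mathcal G$, return $0$. Otherwise return $\Phi^{\mu|\ba}_{r\to r'}(u)$.
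\end{enumerate}
Finally, project the full output onto the ball of radius $10\sqrt d+1$ around the full input.

\subsection{The Student Is Faithful}
Fix the tables and work in one skipped cell, ignoring the projection for now. By Lemma~\ref{lem:address} and (\ref{eq:payload}), $\mu_r\simeq\mathrm{Law}(\Lambda_r\zeta)$ at noisy levels. We show in each case that the output law is $\simeq\mu_{r'}$, and bound the backward error.

\emph{Case 1.} The claim on the output law is immediate. The backward error is $\approx0$ by Lemma~\ref{lem:compare}(a), applied with a Gaussian prior.

\emph{Case 2.} We may take $(\xi_{\x},\xi_{\y})$ to be standard Gaussian. By Lemma~\ref{lem:spread}, we may ignore the test for goodness. Then $\ba$ is uniform and, given $\ba$, the output $u'$ has law exactly $(\mu|\ba)_{r'}$. By Lemma~\ref{lem:compare}(b),
\[
\Phi_{r'\to r_L}(u')\approx\bigl(\Psi^{\ba}_{0\to r_L}(\xi_{\x}),\ r_LS_L+Z_L\bigr),
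\]
and the right side has law $\mu_{r_L}$.

We now use (\ref{eq:payload}) and Lemma~\ref{lem:compare}(a) twice. First, $\Psi^{\ba}_{0\to r_L}(\xi_{\x})\approx\sqrt{1+r_L^2}\,\xi_{\x}$. Second, from $r_L$ to $r$ the flow of the cell may be replaced by that of $\N(0,I)\otimes\alpha$. Lemma~\ref{lem:shadow} and the $1$-Lipschitz property then give
\[
\Phi_{r'\to r}(u')\approx\Lambda_r(\xi_{\x},Z_0).
\]
The input was $\Lambda_r(\xi_{\x},\xi_{\y})$. Outside a negligible event, $|Z_0-\xi_{\y}|\le4\cdot2^{-L}\sqrt D$.

\emph{Case 3.} By Lemmas~\ref{lem:address} and~\ref{lem:cone}(a), the decoded address is correct and the test passes, outside a negligible event. The conditional flow carries $(\mu|\ba)_r$ to $(\mu|\ba)_{r'}$. The backward error is $\approx0$ by Lemma~\ref{lem:compare}(b).

Now combine the cells. Outside a negligible event, the backward error is at most $C2^{-L}\sqrt d\le1$. The exact flow moves points by at most $10\sqrt d$, so the projection does nothing in that case. In every case it limits the backward error to $20\sqrt d+1$. Thus, for every table and every jump,
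\begin{equation}\label{eq:faithful}
\E\bigl|\Phi_{r'\to r}(\hat\Phi_{r\to r'}(u))-u\bigr|^2\le Cd\,4^{-L},\qquad
\mathrm{Law}(\hat\Phi_{r\to r'}(u))\simeq\mu_{r'} .
\end{equation}
Since $d^{c_0}\le\sqrt L$, the student is $\eps_d$-faithful.

\subsection{Every Algorithm Fails}
Draw all table entries independently from Haar measure. The true addresses and $\y$ are independent of the tables. Fix a skipped cell, and let $\ba^*$ be its true address.

Consider a modified student that returns $0$ in this cell, before the projection, whenever the address in Case 2 or Case 3 equals $\ba^*$. Run the algorithm with both students, using the same randomness. The modified run is independent of $Q_{\ba^*}$. The two runs agree unless some call in the modified run falls under one of two events.
\begin{itemize}
\item In Case 2, $\xi_{\y}$ is good and the chain produces $\ba^*$. This has probability at most $e^{-n}$ per call.
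\item In Case 3, $u_{\x}\in Q_{\ba^*}\mathcal G$. This has negligible probability per call, by Lemma~\ref{lem:cone}(b).
\end{itemize}
By Lemma~\ref{lem:cone}(b) again, this cell's part of the modified run's output lies in $Q_{\ba^*}\mathcal G$ with negligible probability.

There are at most $2^L$ calls and $L$ cells. So, outside a negligible event, the actual output $\hat\x$ lies outside the cone $Q_{\ba^*}\mathcal G$ in every skipped cell.

Let $\mathcal X(\y)$ be the set of possible values of $X_{\x}$ under the addresses decoded from $\y$. The decoding error is negligible. By Lemma~\ref{lem:cone}(c), outside a negligible event,
\begin{equation}\label{eq:far}
\mathrm{dist}(\hat\x,\mathcal X(\y))^2\ge\tfrac45(L-\sqrt L)(1-L^{-3})D\ge0.79\cdot d/2 .
\end{equation}
Fix tables for which (\ref{eq:far}) fails with negligible probability.

A true completion satisfies $\mathrm{dist}(\x,\mathcal X(\y))\le0.11\sqrt{d/2}$ outside a negligible event, and also in expectation. The first fact gives the total variation bound. Since the distance is $1$-Lipschitz, the second gives $\E_{\y}W_1\ge(0.88-0.11)\sqrt{d/2}\ge\frac12\sqrt d$. \qed

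\section{Proofs of Theorem~\ref{thm:det} and Proposition~\ref{prop:short}}\label{app:det}

\subsection{A Deterministic Student}
Partition $\R^d$ into cubes of side $\ell\le e^{-L^2}$. For each jump and each cube, independently choose a uniform point of the cube, and record one answer of the student of Appendix~\ref{app:student} at that point. The deterministic student returns this answer on the whole cube. We bound three quantities, on average over the tables and the records.

First, an algorithm calling this student can be simulated with at most as many calls to the randomized one, by creating records when needed. So (\ref{eq:far}) still fails with negligible probability.

Second, $\|\partial_i\mu_r\|_1\le1$, so resampling $u\sim\mu_r$ within its cube changes its law by at most $\ell d$ in total variation. By (\ref{eq:faithful}) and the projection, the mean-square backward error remains at most $Cd\,4^{-L}$.

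Third, the output law is a weighted sum of independent point masses, whose largest weight tends to $0$ with $\ell$. Its second moment is bounded uniformly. By the law of large numbers, its expected $W_1$ distance to the output law of the randomized student tends to $0$. For small enough $\ell$, its expected $W_1$ distance to $\mu_{r'}$ is therefore negligible.

There are at most $L$ jumps. By Markov's inequality, we can fix tables and records such that (\ref{eq:fail}) holds, every $W_1$ error is negligible, and every mean-square backward error is at most $2^{-L}$. This proves item 1.

\subsection{A Matching Teacher}
Let $r<r'$ be consecutive levels, and put $\Delta=1/(10d)$. By (\ref{eq:mono}), the flow over an interval of length at most $\Delta$ is $3$-Lipschitz. If $r'-r\le\Delta$, we keep $\hat m=m$ on $[r,r']$, and item 3 follows from the backward error.

Otherwise, let $\eta=2^{-L/4}$. The map $\Phi_{r'\to r}\circ\hat\Phi_{r\to r'}$ is constant on each cube. Call its value the \emph{target} of the cube. The cubes whose center is within $\eta$ of the target have mass at least $1-C2^{-L/2}$. Keep finitely many of them and shrink them slightly, so that they become disjoint compact cubes. We may do so while keeping this bound on the mass.

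There is a smooth vector field, compactly supported in $\R^d\times(0,1)$ and bounded by $C\eta$, whose flow $\Pi_\tau$ carries each kept cube into any prescribed neighborhood of its target by time $1$. To build it, first contract each cube into a tiny ball around its center, using a smoothed radial field of speed $C\eta$. Next perturb the targets slightly, so that the straight space-time paths from centers to targets are disjoint. This is possible because $d\ge2$. Finally, carry the tiny balls along these paths, using bump functions with disjoint supports.

On $[r,r+\Delta]$, let $\hat m$ be the velocity field of $\tau\mapsto\Phi_{r\to r+\tau}\circ\Pi_{\tau/\Delta}$. Elsewhere on $[r,r']$, and outside the range of the schedule, let $\hat m=m$. Then $\hat m$ is smooth and $|\hat m-m|\le C\eta/\Delta\le\eps_d$. This is item 2.

We have $\Phi^{\hat m}_{r\to r'}=\Phi_{r\to r'}\circ\Pi_1$. By continuity, we can choose the neighborhoods so that this map is within $2^{-L}$ of $\hat\Phi_{r\to r'}$ on the kept cubes. Elsewhere the two maps differ by at most $C\sqrt d$. The regression loss is thus at most $Cd\,2^{-L/2}\le\eps_d^2$, which is item 3. \qed

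\subsection{Short Jumps}
Let $u\sim\mu_r$ and $u_\tau=\Phi_{r\to\tau}(u)$. By (\ref{eq:mono}), $\Phi_{r\to r+h}$ is $3$-Lipschitz. So (F1) gives $\|\hat\Phi_{r\to r+h}(u)-u_{r+h}\|_2\le3\eps$. Along the trajectory,
\[
\frac{d}{d\tau}m(u_\tau,\tau)=(\nabla m)\,m+\Cov\bigl(X,\ \langle u_\tau,X\rangle-\tau|X|^2\bigr),
\]
where the covariance is taken under the posterior at $(u_\tau,\tau)$. The right side has norm at most $20d^{3/2}+d|u_\tau|$. Since $\|u_\tau\|_2\le11\sqrt d$, its $L^2$ norm is at most $31d^{3/2}$. Hence $\|u_{r+h}-u-h\,m(u,r)\|_2\le16d^{3/2}h^2$. Add the two bounds and divide by $h$. \qed

\end{document}
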